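# Limits to the performance of Efron and Tibshirani's semiparametric density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Efron–Tibshirani estimator tilts a kernel estimate exponentially, so that $p$ chosen sample moments are reproduced. Hjort (2026) found that for fixed $p$ the tilt changes the bias constant but not the $n^{-4/5}$ rate. We determine, up to constants and for every $p$ and $n$, what the best choice of moment functions can achieve. The setting is that of smooth densities on the circle, which may vanish, and a bounded kernel of bounded support. The moment functions and the bandwidth, which may vary with location, are chosen before the data are seen. The smallest worst-case mean integrated squared error is then of order $n^{-4/5}p^{-1/5}+p/n$, and it is attained by matching a histogram. Thus the rate can be improved to $n^{-5/6}$ and no further, even for analytic densities. The order of the largest pointwise mean squared error cannot be improved at all. Quadratically penalised tilts, even with infinitely many terms, obey the same lower bound for large $n$, with $p$ replaced by an effective number of terms. This last result assumes a constant bandwidth, and that neither the kernel nor the penalised fit works on scales finer than order $n^{-1/2}$.

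**Key words:** *bias reduction, exponential tilting, lower bounds, moment matching, penalised likelihood, zeros of a density*

## 1. Introduction and summary

Let $X_1,\ldots,X_n$ be independent with density $f$, and write $P_nt=n^{-1}\sum_i t(X_i)$. To keep boundary effects out of the discussion we work on the circle $\mathbb R/\mathbb Z$, where $|x|$ denotes distance to zero. Let $K$ be a bounded symmetric probability density supported in $[-1,1]$, with variance $k_2$. Let $K_h$ be $h^{-1}K(\cdot/h)$ wrapped around the circle, with $K_\infty\equiv1$. The start estimator is

$$\hat f_0(x)=n^{-1}\sum_{i=1}^nK_{h(x)}(X_i-x),$$

where $h(\cdot)$ is any non-random measurable function with values in $(0,\infty]$.

Choose square integrable functions $t_1,\ldots,t_p$ such that $T=\mathrm{span}\{1,t_1,\ldots,t_p\}$ has dimension $p+1$ in $L^2$. Efron and Tibshirani (1996) fit by maximum likelihood the exponential family with carrier $\hat f_0$ and these canonical variables. This gives

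$$\hat f=\hat f_0\exp(\hat q),\qquad \hat q\in T,\qquad \int t\hat f\,dx=P_nt\quad\text{for all }t\in T.\tag{1.1}$$

To allow for maxima at infinity, we require the first equation only at points where $\hat f>0$. If with positive probability there is no solution, the risk is taken to be infinite.

For fixed smooth $t$ and a constant bandwidth, Hjort (2026) arrives at the bias $\frac12k_2h^2(f''-fg)$, for a certain $g\in T$, and at the same leading variance as that of $\hat f_0$. He concludes that the rate remains $n^{-4/5}$. In his Section 5 he warns that many terms will inflate the variance, and proposes a quadratic penalty to restrain them. This leaves open how much can be gained when the number and the form of the $t_j$ are both at our disposal.

Write $\mathrm{mse}(x)=\mathrm E\{\hat f(x)-f(x)\}^2$ and

$$R_r(\hat f,f)=\Bigl\{\int\mathrm{mse}(x)^r\,dx\Bigr\}^{1/r},\qquad 1\le r\le\infty .$$

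Thus $R_1$ is the mean integrated squared error (mise), $R_\infty$ is the essential supremum of the mean squared error, and $R_1\le R_r$. Let $\mathcal F_L$ consist of all densities with $|f''(x)-f''(y)|\le L|x-y|^{1/2}$. For $L\ge150$ this class contains the cardioid family

$$\mathcal C=\{1-a\cos2\pi(x-\theta):\ 0\le a\le1,\ 0\le\theta<1\}.$$

Finally put

$$\psi_r(n,p)=n^{-4/5}p^{-1/(5r)}+p/n .$$

**Proposition 1.** *Let $\mathcal C\subset\mathcal F\subset\mathcal F_L$. There are positive constants $c$ and $C$, depending only on $K$ and $L$, such that for all $n\ge1$, $p\ge1$ and $1\le r\le\infty$ the estimator (1.1) satisfies*

$$c\,\psi_r(n,p)\le\inf_{T,\,h(\cdot)}\ \sup_{f\in\mathcal F}R_r(\hat f,f)\le C\,\psi_r(n,p).\tag{1.2}$$

*The infimum is over all non-random choices of $t_1,\ldots,t_p$ and of the bandwidth function. The upper bound is attained by indicators of equal bins and a constant bandwidth.*

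In particular the best worst-case mise is of order $n^{-5/6}$, reached for $p\asymp n^{1/6}$.

The exponents can be guessed from Hjort's formula. If $f$ has a double zero at $\theta$, then $f''/f$ behaves like $2/(x-\theta)^2$. A $p$-dimensional space chosen without knowledge of $\theta$ can follow this pole only down to distances of order $1/p$. That leaves an integrated squared bias of order $h^4/p$, to be balanced against a variance of order $1/(nh)+p/n$. The proof must show that no choice of $T$, however irregular, avoids these terms.

For the penalised version, let $e_0=1,e_1,e_2,\ldots$ be a finite or infinite orthonormal system, with weights $\gamma_j\ge0$ and $\gamma_0=0$. Now $\hat f=\hat f_0\exp(\hat q)$, where $\hat q=\sum_j\hat q_je_j$ maximises

$$P_nq-\int\hat f_0e^q\,dx-\tfrac12\sum_j\gamma_jq_j^2\tag{1.3}$$

subject to $\sum_j(1+\gamma_j)q_j^2<\infty$. Any nonnegative quadratic penalty on the coefficients of $t_1,\ldots,t_p$ takes this form after diagonalisation. Put $s_j=1/(1+\gamma_j)$, and let $\nu=\sum_js_j^2\ge1$ be the effective number of terms.

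**Proposition 2.** *Let $K$ be as above or the normal density, and let $A\ge1$. Suppose that the $e_j$, the $\gamma_j$ and the constant bandwidth $h$ are non-random, that the maximiser of (1.3) exists almost surely, and that*

$$1/h\le A\sqrt n,\qquad\sum_js_je_j(x)^2\le A\sqrt n\quad\text{for all }x.\tag{1.4}$$

*Then for $n\ge n_0$ and $1\le r\le\infty$,*

$$\sup_{f\in\mathcal C}R_r(\hat f,f)\ge c\,\psi_r(n,\nu),$$

*where $c>0$ and $n_0$ depend only on $K$ and $A$.*

Section 2 relates these results to earlier work. Section 3 describes the optimal scheme and draws some consequences. The proofs are in Section 4, and Section 5 contains further remarks.

## 2. Relation to other estimators

The closest earlier result is that of Hjort (2026) for fixed $p$. Moments can also be matched by rescaling the data (Jones, 1991) or by reweighting them (Hall and Presnell, 1999). We know of no published lower bound for the tilted kernel estimator that holds uniformly over the canonical variables, or that gives the dependence on their number.

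With $h=\infty$ the estimator (1.1) is an ordinary exponential family fit. Stone (1990) and Barron and Sheu (1991) obtain the classical nonparametric rates for such fits, assuming that $\log f$ is smooth. In the same case (1.3) includes the periodic form of Silverman's (1982) penalised log-density estimator, and the normalisation device in (1.3) is his. Sriperumbudur et al. (2017) meet a saturation effect in infinite-dimensional exponential families, but theirs can be lifted by changing the regulariser. Here smoothness is assumed of $f$ and not of its logarithm, and the bound applies to all weights satisfying (1.4).

Fully nonparametric multiplicative corrections have bias of order $h^4$ where $f$ is positive and sufficiently smooth; see Terrell and Scott (1980), Jones, Linton and Nielsen (1995) and Jones, Signorini and Hjort (1999). Their bias formulae also involve division by $f$.

Nonnegativity is not in itself the obstacle. Projecting a higher order kernel estimate onto the set of densities does not increase its integrated squared error (Gajek, 1986). Genuine densities therefore attain mise $O(n^{-2s/(2s+1)})$ over Hölder balls of any order $s$. By Proposition 1, the estimators (1.1) lose a power of $n$ against this as soon as $s>5/2$, if the ball is large enough to contain $\mathcal C$.

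## 3. An optimal scheme, and comparisons

**3.1. Matching a histogram.** Divide the circle into $p+1$ bins of length $\delta=1/(p+1)$, and let $T$ be spanned by their indicators. Then (1.1) has the explicit solution

$$\hat f(x)=\hat f_0(x)\,\frac{P_n(B)}{\int_B\hat f_0}\qquad\text{for }x\text{ in the bin }B,\tag{3.1}$$

with $0/0=0$. We use the bandwidth

$$h=\min\{\delta/2,\ (p^{1/r}/n)^{1/5}\}.\tag{3.2}$$

Matching bin masses is a known way of reducing bias; Minnotte (1998) does it with splines. What has to be shown for (3.1) is that the ratio behaves well uniformly over densities with any number of zeros.

**3.2. Consequences.** Minimising (1.2) over $p$ gives the rate $n^{-(4r+1)/(5r+1)}$.

| Criterion | Order of best $p$ | Best worst-case rate |
|---|---|---|
| mise, $r=1$ | $n^{1/6}$ | $n^{-5/6}$ |
| $r=2$ | $n^{2/11}$ | $n^{-9/11}$ |
| largest mse, $r=\infty$ | anything up to $n^{1/5}$ | $n^{-4/5}$ |

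We note the following.

(i) For $p\le n^{1/6}$, the best scheme has the worst-case mise order of a kernel estimator based on $np^{1/4}$ observations.

(ii) For the largest pointwise error, Hjort's conclusion about the rate holds however many moments are matched.

(iii) Further smoothness does not help, since the lower bound already holds over $\mathcal C$, a two-parameter family of trigonometric polynomials.

(iv) Hjort suggests prior standard deviations $\tau_j=\tau_0/j$, which means $\gamma_j=j^2/(n\tau_0^2)$. For the trigonometric system one has $\sum_js_je_j^2\le1+\pi\tau_0\sqrt n$, so Proposition 2 applies for fixed $\tau_0$ and any $h\ge n^{-1/2}$. If at least $\sqrt n$ terms are used, then $\nu\asymp\sqrt n$, and the worst-case mise is at least of order $n^{-1/2}$.

## 4. Proof of the main results

Constants $c$ and $C$ may change from line to line. They depend on $K$, and also on $L$ in 4.1 and on $A$ in the penalised case. We write $\|\cdot\|$ for the $L^2$ norm and $|B|$ for the measure of a set $B$.

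Put $\eta=\min(h,1)$ and $\rho(h)=\int K(u)\cos(2\pi hu)\,du$, with $\rho(\infty)=0$. The function $\rho$ is continuous on $[0,\infty]$, has $|\rho(h)|<1$ for $h>0$, and satisfies $1-\rho(h)\sim2\pi^2k_2h^2$ at zero. Hence, uniformly in $h$ and $z$,

$$K_h\le C/\eta,\qquad1-\rho(h)\asymp\eta^2,\qquad1-\rho(h)\cos2\pi z\asymp\eta^2+|z|^2.\tag{4.1}$$

### 4.1. The upper bound

Consider (3.1) with $h\le\delta/2$, and let $f_h=K_h*f$. On a bin $B$ put

$$\hat\lambda=P_n(B)\Big/\int_B\hat f_0,\qquad\lambda=\int_Bf\Big/\int_Bf_h,\qquad\tilde f=\lambda f_h .$$

A kernel centred in $B$ has at least half its mass in $B$, so $\hat\lambda$ and $\lambda$ lie in $[0,2]$.

**Lemma 1.** *For $f\in\mathcal F_L$ one has $\sup|\tilde f-f|\le Ch^2$ and $\|\tilde f-f\|^2\le Ch^4\delta$.*

*Proof.* We do not use $\int f=1$, so by homogeneity we may take $L=1$. Regard $f$ as a periodic function on the line. Since $f''$ vanishes somewhere, $|f''|\le1$. Taylor's formula gives $f_h=f+h^2b$, where

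$$b(x)=\int K(u)u^2\int_0^1(1-v)f''(x+vhu)\,dv\,du .$$

The total weight in this integral is $k_2/2\le\frac12$.

Fix a bin $B$ with midpoint $x_0$, and let bars denote averages over $B$. If $\bar f=0$, then $\tilde f=f=0$ on $B$. Otherwise

$$\tilde f-f=h^2\lambda\,(b-\bar b\,f/\bar f)\qquad\text{on }B.\tag{4.2}$$

Put $\kappa=|f''(x_0)|$ and $\kappa_1=\kappa+2\delta^{1/2}$, so that $|f''|\le\kappa_1$ within distance $4\delta$ of $x_0$.

*Step 1: $|\tilde f-f|\le C\kappa_1h^2$ on $B$.* Let $a=\sup_Bf$. If $a\le\kappa_1h^2$, then $f$ and $f_h$ are both at most $\frac32\kappa_1h^2$ on $B$, and the claim follows.

Otherwise let $\ell=\min\{\delta,(a/\kappa_1)^{1/2}\}$, so that $\ell\ge h$. We argue as in Glaeser's (1963) inequality. For $x\in B$,

$$0\le f(x\pm\ell)\le a\pm\ell f'(x)+\tfrac12\kappa_1\ell^2,$$

whence $|f'(x)|\le3a/(2\ell)$. Thus $f\ge a/2$ on a subinterval of $B$ of length $\ell/3$, and $\bar f\ge a\ell/(6\delta)$.

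We also have $|\bar b|\le\frac52\kappa_1\ell/\delta$. This is clear if $\ell=\delta$. If $\ell<\delta$, then $a=\kappa_1\ell^2$, so $|f'|\le\frac52\kappa_1\ell$ within distance $h$ of $B$, and the bound follows by integrating $f''$ over translates of $B$. Hence $|\bar b|f/\bar f\le15\kappa_1$, and (4.2) gives the claim. Since $\kappa_1\le3$, this proves the first assertion of the lemma.

*Step 2.* Suppose $\kappa>0$, and put $s=|f'(x_0)|$ and $d=\min\{\kappa^2,s/(4\kappa)\}$. We claim that

$$|\tilde f-f|\le Ch^2\{\delta^{1/2}+\kappa\min(1,\delta/d)\}\qquad\text{on }B.\tag{4.3}$$

For $d\le\delta$ this is Step 1, which also covers $\kappa=0$ with the last term omitted.

Let $d>\delta$. Within distance $d$ of $x_0$ we have $|f''|\le2\kappa$, and so $s/2\le|f'|\le3s/2$. Moving downhill a distance $d/2$ from any point of $B$, and using $f\ge0$, shows that $f\ge sd/4$ on $B$. The oscillation of $f$ on $B$ is at most $3s\delta/2$, so $|f/\bar f-1|\le6\delta/d$. Moreover $|b-\bar b|\le\delta^{1/2}$ and $|\bar b|\le\kappa$. Now (4.2) gives (4.3).

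*Step 3: summing over bins.* If $d\ge\kappa^2/32$, then

$$\kappa\min(1,\delta/d)\le\kappa(\delta/d)^{1/2}\le(32\delta)^{1/2}.$$

Otherwise $d=s/(4\kappa)$, and $|f''|\ge\kappa/2$ within distance $\kappa^2/4>8d$ of $x_0$. Then $f'$ has a zero $z$ with $|z-x_0|\le2s/\kappa=8d$, and

$$\kappa\min(1,\delta/d)\le2|f''(z)|\min(1,8\delta/|z-x_0|).$$

For a given $z$, the squares of the last minimum have a bounded sum over all midpoints. Therefore

$$\|\tilde f-f\|^2\le Ch^4\delta\Bigl\{1+\sum_zf''(z)^2\Bigr\},$$

where the sum is over the points in one period with $f'(z)=0\ne f''(z)$.

By the Hölder condition, $f''$ has no zero in the open interval of radius $f''(z)^2$ around $z$. By Rolle's theorem these intervals are disjoint. Hence $\sum_zf''(z)^2\le\frac12$. ∎

For the random part, write $\hat f-\tilde f=\hat\lambda(\hat f_0-f_h)+(\hat\lambda-\lambda)f_h$. At each point the first term has second moment at most $C/(nh)$. For the second term, note that

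$$(\hat\lambda-\lambda)\int_Bf_h=\Bigl\{P_n(B)-\int_Bf\Bigr\}-\hat\lambda\int_B(\hat f_0-f_h).$$

Both $P_n(B)$ and $\int_B\hat f_0$ are averages of independent variables in $[0,1]$. The right side therefore has second moment at most $12n^{-1}\int_Bf_h$.

The function $f_h$ is bounded by $1+L$ and has Lipschitz constant at most $L$. For $x\in B$ this gives

$$\int_Bf_h\ge\tfrac14f_h(x)\min\{\delta,f_h(x)/L\}\ge c\,\delta f_h(x)^2 .$$

Thus $\mathrm E\{(\hat\lambda-\lambda)f_h(x)\}^2\le C/(n\delta)$. Interpolating between the two bounds of Lemma 1, we obtain

$$R_r(\hat f,f)\le C\{h^4\delta^{1/r}+1/(nh)\}.$$

The bandwidth (3.2) gives the upper bound in (1.2).

### 4.2. Variance without a penalty

In this subsection $f\equiv1$. Let $1,e_1,\ldots,e_p$ be an orthonormal basis of $T$. Bessel's inequality and (1.1) give

$$R_1(\hat f,1)\ge\sum_{j=1}^p\mathrm E(P_ne_j)^2=p/n.\tag{4.4}$$

The next lemma shows that a tilt of low dimension cannot remove the noise of the start estimator.

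**Lemma 2.** *Suppose that $(p+1)h_0\le1/256$, that $nh_0^2\ge1$, and that $h(x)<h_0$ on a set of measure at least $\frac12$. Then $R_1(\hat f,1)\ge c/(nh_0)$.*

*Proof.* Let $M=\lfloor1/(4h_0)\rfloor\ge1/(8h_0)$, and consider the points $x_j=y+j/M$ for $j=1,\ldots,M$. For at least a third of the shifts $y\in[0,1/M)$, at least $M/4$ of these points have $h(x_j)<h_0$. We show that for every such shift

$$\mathrm E\sum_j\{\hat f(x_j)-1\}^2\ge cM^2/n.\tag{4.5}$$

Integration over $y$ then proves the lemma.

Condition on the numbers $n_j$ of observations in the arcs of length $1/M$ centred at the $x_j$. There is a set $J$ of at least $M/8$ indices with $h(x_j)<h_0$ and $n_j\le8n/M$. For $j\in J$ the variables $Y_j=n\hat f_0(x_j)$ are conditionally independent. Each is a sum of $n_j$ independent copies of a nonnegative variable $\xi_j$ which vanishes with probability at least $\frac12$.

Draw a second sample, conditionally independent of the first and with the same counts, and mark its quantities by asterisks. Put $Z_j=\log(Y_j/Y_j^*)$ if $Y_jY_j^*>0$, and otherwise let $Z_j$ be an independent random sign. The $Z_j$ are independent and symmetric. We first show that

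$$\mathrm E\min(1,Z_j^2)\ge cM/n.\tag{4.6}$$

This is clear if $\mathrm P(Y_j=0)\ge\frac14$. Otherwise choose $\zeta>0$ with $\mathrm Ee^{-\zeta Y_j}=\frac12$, and let $U=1-e^{-\zeta\xi_j}$ and $a=\mathrm EU$. From $(1-a)^{n_j}=\frac12$ we get $a\ge1/(2n_j)$. Since $\mathrm P(U=0)\ge\frac12$, the Cauchy–Schwarz inequality gives $\mathrm{Var}\,U\ge a^2$. Hence

$$\mathrm{Var}\,e^{-\zeta Y_j}=\{(1-a)^2+\mathrm{Var}\,U\}^{n_j}-(1-a)^{2n_j}\ge n_ja^2/4\ge1/(16n_j).$$

As $|e^{-\zeta Y_j}-e^{-\zeta Y_j^*}|\le\min(1,|Z_j|)$, this proves (4.6).

Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto $\{(t(x_j))_{j\in J}:t\in T\}$, and let $\Delta$ be the squared length of $(I-\Pi)Z$. Put

$$W=\sum_{j\in J}\bigl[\{\hat f(x_j)-1\}^2+\{\hat f^*(x_j)-1\}^2\bigr].$$

If $W\le\frac14$, all these estimates are at least $\frac12$, and

$$Z_j+(\hat q-\hat q^*)(x_j)=\log\hat f(x_j)-\log\hat f^*(x_j).$$

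This gives $\Delta\le8W$. So in all cases $W\ge\frac18\min(1,\Delta)$.

Given the $|Z_j|$, the variable $\Delta$ has mean $\Delta_0=\sum_jZ_j^2(1-\Pi_{jj})$ and second moment at most $3\Delta_0^2$. By the Paley–Zygmund inequality, $\Delta\ge\Delta_0/2$ with conditional probability at least $1/12$.

The trace of $\Pi$ is at most $p+1\le M/32$. Hence $\Pi_{jj}\le\frac12$ on a set $J'\subset J$ of at least $M/16$ indices. Using independence and (4.6), we find

$$\mathrm EW\ge c\,\mathrm E\min\Bigl(1,\sum_{J'}Z_j^2\Bigr)\ge c\Bigl(1-\prod_{J'}\mathrm Ee^{-Z_j^2}\Bigr)\ge c\,(1-e^{-cM^2/n}).$$

Since $M^2\le n$ and the bound does not depend on the counts, (4.5) follows. ∎

### 4.3. A zero at an unknown place

Let $f_\theta(x)=1-\cos2\pi(x-\theta)$. Under $f_\theta$ the mean of $\hat f_0(x)$ is

$$\mu_\theta(x)=1-\rho(h(x))\cos2\pi(x-\theta).$$

The following lemma is deterministic. The functions $v_i$ in it will accommodate the heavily penalised terms of (1.3).

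**Lemma 3.** *There are $\varepsilon>0$ and an integer $C_0\ge8$, depending only on $K$, with the following property. Let $T_0$ be a linear space of functions of dimension at most $m$, where $m\ge1$ is an integer. Put*

$$N=C_0m,\qquad\delta=1/N,\qquad\theta_i=i\delta,\qquad w(z)=\min(1,\delta^4/|z|^4).$$

*Let $0<h_0\le\delta$, and suppose that $H=\{x:h(x)\ge h_0\}$ has measure at least $\frac12$. For $i=1,\ldots,N$ let $F_i\ge0$, $G_i\ge0$ and $v_i$ be measurable, and let $q_i\in T_0$, with $F_i=G_i\exp(q_i+v_i)$ wherever $F_i>0$. Then for some $i$,*

$$\int_H\Bigl[w(x-\theta_i)\bigl\{(F_i-f_{\theta_i})^2+(G_i-\mu_{\theta_i})^2\bigr\}+\delta^4v_i^2\Bigr]dx>\varepsilon h_0^4\delta.\tag{4.7}$$

*Proof.* Suppose that (4.7) fails for all $i$, and call the integrands $\Phi_i$. Indices are taken modulo $N$. The constants below do not depend on $\varepsilon$ or $C_0$.

*Choice of points.* The arcs $I_j=[\theta_j+\delta/8,\theta_j+7\delta/8]$ cover three quarters of the circle. The set $J$ of indices with $|H\cap I_j|\ge\delta/8$ therefore has at least $N/8$ elements. For $j\in J$ choose $x_j\in H\cap I_j$ at which $\sum_i\Phi_i$ does not exceed its average over that set. Then

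$$\sum_i\sum_{j\in J}\Phi_i(x_j)\le8\varepsilon Nh_0^4 .$$

Each distance $z=|x_j-\theta_i|$ is at least $\delta/8$, so $w(z)\ge c\delta^4/z^4$. By (4.1), both $f_{\theta_i}(x_j)$ and $\mu_{\theta_i}(x_j)$ are at least $cz^2$. Introduce the relative errors

$$a_{ij}=F_i(x_j)/f_{\theta_i}(x_j)-1,\qquad b_{ij}=G_i(x_j)/\mu_{\theta_i}(x_j)-1 .$$

With $\sigma=h_0^2/\delta^2\le1$ we obtain

$$\sum_i\sum_{j\in J}\{a_{ij}^2+b_{ij}^2+v_i(x_j)^2\}\le C\varepsilon N\sigma^2.$$

*Taking logarithms.* Call $i$ good if $\sum_j(a_{ij}^2+b_{ij}^2)\le\frac14$. At most $C\varepsilon N$ indices fail to be good. For good $i$ all $F_i(x_j)$ are positive, and

$$q_i(x_j)=-u_j(x_j-\theta_i)+\epsilon_{ij},\qquad u_j(z)=\log\frac{1-\rho_j\cos2\pi z}{1-\cos2\pi z},$$

where $\rho_j=\rho(h(x_j))$. The sum of $\epsilon_{ij}^2$ over good $i$ and $j\in J$ is at most $C\varepsilon N\sigma^2$.

The function $u_j$ is even, with derivative

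$$u_j'(z)=-\frac{2\pi(1-\rho_j)\cot\pi z}{1-\rho_j\cos2\pi z}.$$

Put $\sigma_j=\min\{1,h(x_j)^2/\delta^2\}$, so that $\sigma_j\ge\sigma$. By (4.1),

$$|u_j'(z)|\le C\sigma_j/|z|\ \text{ for }|z|\ge\delta/8,\qquad-u_j'(z)\ge c\sigma_j/\delta\ \text{ for }\delta/8\le z\le2\delta.\tag{4.8}$$

*A matrix of high rank.* Let $J'$ consist of those $j\in J$ for which both $j$ and $j-1$ are good. For small $\varepsilon$ it has at least $N/16$ elements. The matrix

$$Q_{ij}=\{q_{i-1}(x_j)-q_i(x_j)\}/\sigma_j,\qquad i,j\in J',$$

has rank at most $m$. It equals $Q^0+E$, where

$$Q^0_{ij}=\{u_j(x_j-\theta_i)-u_j(x_j-\theta_i+\delta)\}/\sigma_j$$

and the Frobenius norm of $E$ satisfies $\|E\|_F^2\le C\varepsilon N$.

By (4.8), $Q^0_{jj}\ge c$ and $|Q^0_{ij}|\le C/(1+d_{ij})$, where $d_{ij}$ is the cyclic distance between $i$ and $j$. For $i=j+1$ the two arguments of $u_j$ lie on opposite sides of zero, and one first uses that $u_j$ is even. Thus $\mathrm{tr}\,Q^0\ge cN$ and $\|Q^0\|_F^2\le CN$.

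Since $|\mathrm{tr}\,E|\le N^{1/2}\|E\|_F$, bounds of the same form hold for $Q$ when $\varepsilon$ is small. We now use the familiar inequality $(\mathrm{tr}\,Q)^2\le\mathrm{rank}(Q)\|Q\|_F^2$, which follows from Cauchy–Schwarz applied to the singular values; see Alon (2009) for this way of bounding ranks. It gives $m\ge cN=cC_0m$, which is false for large $C_0$. ∎

### 4.4. Variance with a penalty

A penalised tilt does not match the moments exactly, and need not lie in a space of low dimension. Neither argument of 4.2 is then available.

**Lemma 4.** *Under the conditions of Proposition 2 there is a constant $C_1$ such that, if $\nu+1/\eta\ge C_1$ and $n\ge n_0$, then $R_1(\hat f,1)\ge c(\nu+1/\eta)/n$.*

*Proof.* Let $S$ be the operator with kernel $S(x,y)=\sum_js_je_j(x)e_j(y)$. Then $0\le S\le I$ and $S1=1$. By (1.4), both $|S(x,y)|$ and $\|S(x,\cdot)\|^2$ are at most $A\sqrt n$. The same condition shows that $\hat q$ and each $e_j$ are bounded. The first order conditions for (1.3) are

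$$P_ne_j-\int e_j\hat f\,dx=\gamma_j\hat q_j.\tag{4.9}$$

Put $D=\hat f-1$, $D_0=\hat f_0-1$ and $\omega=D-D_0-\hat q$. Adding $\hat q_j$ to both sides of (4.9) and multiplying by $s_j$ gives

$$\hat q=n^{-1}\sum_iS(\cdot,X_i)-1-S(D_0+\omega).$$

We thus have the exact identity

$$D=V+(I-S)\omega,\qquad V=n^{-1}\sum_i\Gamma(\cdot,X_i)-1.\tag{4.10}$$

Here $\Gamma(x,y)$ is the kernel of the operator

$$\Gamma=S+(I-S)\mathcal K=I-(I-S)(I-\mathcal K),$$

and $\mathcal K$ is convolution with $K_h$.

*The linear term.* Since $\Gamma1=1$, the variable $V$ is centred, and $n\,\mathrm E\|V\|^2=\|\Gamma\|_{HS}^2-1$ in terms of the Hilbert–Schmidt norm. For a Fourier mode $\phi_l=e^{2\pi ilx}$ with $|l|\le c/h$ we have $\|(I-\mathcal K)\phi_l\|\le\frac12$, and so $\|\Gamma\phi_l\|\ge\frac12$. Hence $\|\Gamma\|_{HS}^2\ge c/\eta$. As $\|\mathcal K\|_{HS}^2\le C/\eta$, it follows that

$$\nu^{1/2}=\|S\|_{HS}\le\|\Gamma\|_{HS}+\|\mathcal K\|_{HS}\le C\|\Gamma\|_{HS}.$$

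For $C_1$ large enough, therefore,

$$\mathrm E\|V\|^2\ge c(\nu+1/\eta)/n,\qquad\mathrm E\|D_0\|^2\le C\,\mathrm E\|V\|^2.\tag{4.11}$$

Each of $|\Gamma(x,y)|$, $\|\Gamma(x,\cdot)\|^2$ and $\|\Gamma(\cdot,y)\|^2$ is at most $C\sqrt n$. Expanding the fourth power gives

$$\mathrm E\|V\|^4\le3(\mathrm E\|V\|^2)^2+n^{-3}\mathrm E\|\Gamma(\cdot,X_1)-1\|^4\le Cn^{-1/2}\,\mathrm E\|V\|^2 .$$

Since $\min(y,b)\ge y-y^2/b$, there is a constant $A'$ with

$$\mathrm E\min(\|V\|^2,A'n^{-1/2})\ge\tfrac12\mathrm E\|V\|^2.\tag{4.12}$$

*The remainder.* Fix $\tau\in(0,\frac12]$, and put

$$B=\{x:|D|>\tau\text{ or }|D_0|>\tau\},\qquad\chi=|\{|D_0|>\tau\}|+\int_{|V|>1}V^2\,dx .$$

By Bernstein's inequality, $\mathrm P(|V(x)|>1)$ and $\mathrm P(|D_0(x)|>\tau)$ are at most $2\exp(-c_\tau\sqrt n)$. Since $|V|\le C\sqrt n$, we get $\mathrm E\chi=o(1/n)$. Also

$$|B|\le\tau^{-2}\|D\|^2+\chi,\qquad\|V1_B\|^2\le|B|+\chi .$$

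Outside $B$ we have $\hat q=\log(1+D)-\log(1+D_0)$, so $|\omega|\le\tau(|D|+|D_0|)$ there. On $B$ we use (4.10) in the form $\omega=D-V+S\omega$, together with $|S\omega(x)|^2\le A\sqrt n\,\|\omega\|^2$. If $A\sqrt n\,|B|\le\frac14$, this yields

$$\|\omega\|\le\tau(\|D\|+\|D_0\|)+\|D\|+\|V1_B\|+\tfrac12\|\omega\|,$$

and hence

$$\|V\|\le\|D\|+\|\omega\|\le4\|D\|+2\tau\|D_0\|+2\|V1_B\| .$$

If instead $A\sqrt n\,|B|>\frac14$, then $A'n^{-1/2}\le4AA'|B|$. In both cases

$$\min(\|V\|^2,A'n^{-1/2})\le C_\tau(\|D\|^2+\chi)+12\tau^2\|D_0\|^2 .$$

Take expectations. By (4.11) we can fix $\tau$ so small that the last term contributes at most $\frac14\mathrm E\|V\|^2$. Then (4.12) gives $\mathrm E\|D\|^2\ge c\,\mathrm E\|V\|^2-o(1/n)$, and (4.11) completes the proof. ∎

### 4.5. The lower bounds

We treat the two propositions together, setting $\nu=p+1$ in the first. Let $R=\sup_{f\in\mathcal C}R_r(\hat f,f)$, which we may assume finite. Put

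$$h_0=(\Lambda\nu^{1/r}/n)^{1/5},\qquad c_1=\min\{1/256,\ 1/(5C_0)\},$$

where $\Lambda\ge1$ is a constant to be fixed below. We show that

$$R\ge c/(nh_0).\tag{4.13}$$

In the penalised case (1.4) gives $\nu\le A\sqrt n$, so that $h_0\to0$ uniformly. Lemma 4 is therefore applicable for large $n$ in the first two cases below.

*Case 1: $\nu h_0>c_1$.* Then (4.13) follows from (4.4) or Lemma 4.

*Case 2: $\nu h_0\le c_1$, and $h(x)<h_0$ on at least half the circle.* Then (4.13) follows from Lemma 2 or Lemma 4.

*Case 3: $\nu h_0\le c_1$, and $h(x)\ge h_0$ on at least half the circle.* We apply Lemma 3 with $m=\lceil4\nu\rceil$, so that $h_0\le\delta$ and $\delta\asymp1/\nu$.

Without a penalty take $T_0=T$ and $v=0$. With a penalty let $T_0$ be spanned by the $e_j$ with $\gamma_j\le1$, of which there are at most $4\nu$, and let $v=\sum_{\gamma_j>1}\hat q_je_j$. For the indices in this sum $1/\gamma_j\le\min(1,2s_j)$, and (4.9) reads

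$$\hat q_j=\gamma_j^{-1}\Bigl\{\Bigl(P_ne_j-\int e_jf_\theta\Bigr)-\int e_j(\hat f-f_\theta)\Bigr\}.$$

Since $f_\theta\le2$, Bessel's inequality gives $\mathrm E\|v\|^2\le16\nu/n+2R$ under each $f_\theta$.

Consider the integral in (4.7) with $F_i=\hat f$, $G_i=\hat f_0$ and $v_i=v$, computed from a sample drawn from $f_{\theta_i}$. Its expectation must exceed $\varepsilon h_0^4\delta$ for some $i$. Otherwise we could select one realisation for each $i$ and contradict Lemma 3.

Now $0\le w\le1$ and $\int w\le3\delta$, while $\mathrm{Var}\,\hat f_0(x)\le C/(nh_0)$ on $H$. Hölder's inequality therefore gives

$$\varepsilon h_0^4\delta<3\delta^{1-1/r}R+C\delta/(nh_0)+\delta^4(16\nu/n+2R).$$

As $\nu\le1/h_0$ and $nh_0^5\ge\Lambda$, the terms on the right that do not involve $R$ sum to at most $Ch_0^4\delta/\Lambda$. Fix $\Lambda$ so that this is at most half the left side. Then

$$R\ge\tfrac1{10}\varepsilon h_0^4\delta^{1/r}=\tfrac1{10}\varepsilon\Lambda(\nu\delta)^{1/r}/(nh_0),$$

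which is (4.13).

The bound (4.13) is the first term of $\psi_r$. Without a penalty the second term is (4.4). With a penalty it follows from Lemma 4 if $\nu\ge C_1$, and is dominated by the first term otherwise. Both propositions are proved. ∎

## 5. Supplementing remarks

**5.1. The bias function for fixed $p$.** Hjort compares methods through the ratio $\|f''-fg\|/\|f''\|$. Lemma 3 bounds this ratio directly. Let the $t_j$ be bounded, and let $g_\theta\in T$ be arbitrary. Take a constant bandwidth $h=h_0$, with $G_i=\mu_{\theta_i}$, $q_i=-\frac12k_2h^2g_{\theta_i}$, $v_i=0$ and $F_i=G_ie^{q_i}$. Then

$$F_i-f_{\theta_i}=\tfrac12k_2h^2(f_{\theta_i}''-f_{\theta_i}g_{\theta_i})+O(h^4).$$

Letting $h\to0$ in (4.7) shows that the ratio is at least $cp^{-1/2}$ at some $f_\theta$, whichever $p$ bounded canonical variables are used.

**5.2. The role of zeros.** Exact zeros are not needed. By Fatou's lemma, the lower bound of Proposition 1 also holds over the strictly positive cardioids, those with $a<1$.

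A fixed positive lower bound on $f$ does change the answer. If in addition $f''$ is Lipschitz, then (4.2) gives $\tilde f-f=O(h^2\delta)$. The estimator (3.1) with $h=\delta/2\asymp n^{-1/7}$ then has mise $O(n^{-6/7})$.

**5.3. What is not covered.** The results concern the circle, and designs that may depend on $n$ but not on the data. Some restriction of the latter kind is needed, since a single data-dependent canonical variable can turn $\hat f_0$ into almost any other estimator. Cross-validated choices of $h$ or $p$ are not treated. Neither are non-quadratic penalties, or quadratic ones violating (1.4).

**5.4. Higher dimension.** In dimension $d$ a smooth density can vanish on a hypersurface, and the heuristic of Section 1 then suggests the mise rate $n^{-5/(5+d)}$. We have not proved this. In Lemma 3 all rows containing a large relative error could be discarded. For $d\ge2$ each row has many entries near the zero set, so a different argument is required.
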